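# Causal Inference Under Threshold Manipulation: Optimal Posterior Contraction with Arbitrary and Rare Bunching

Claude

*Autonomous unpublished manuscript*

## Abstract

When a reward is attached to a spending threshold, observed spending mixes customers who respond to the threshold with customers who do not. Kubota and Sugasawa (2025) proposed a two-step Bayesian analysis of this mixture. They gave a root-$n$ contraction theorem for the causal effect, assuming a correct parametric model for the bunching customers and a fixed bunching proportion. We remove both assumptions. We construct a two-step posterior and obtain its contraction rate uniformly over all bunching distributions on the neighborhood of the threshold, with a proportion that may vanish at any speed. We also determine the minimax rate. The posterior contracts at the root-$n$ rate whenever the minimax rate is root-$n$. For bunching of unknown width $h$, a proportion of order $h^{3/2}$ suffices. Elsewhere the posterior loses at most an iterated-logarithm factor, and we prove that this factor cannot be reduced. For a fixed proportion and a bunching density bounded away from zero, the same posterior is asymptotically normal and semiparametrically efficient.

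## 1 Introduction

Measuring how spending thresholds change behavior is a basic task in the evaluation of incentive programs. Customers who know a threshold can adjust their spending to reach it, which invalidates regression discontinuity designs. Kubota and Sugasawa (2025), hereafter KS, therefore model spending as a mixture of a bunching and a non-bunching distribution. They learn the latter away from the threshold and then fit the mixture near it. Their Theorem 1 states that the posterior of the causal effect contracts at the rate $n^{-1/2}$.

However, that guarantee has two restrictions. First, the bunching distribution must lie in a known, regular parametric family. Strategic spending can produce an atom at the threshold, heaps at round numbers or several modes, so such a family is hard to specify. Second, the proportion of bunching customers and their distribution are fixed as $n$ grows. The theorem thus does not describe a rare or very concentrated response.

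To remove these restrictions, we keep the first-step posterior of KS and replace the second step with a nonparametric one. We divide the neighborhood of the threshold into dyadic cells and put a spike-and-slab prior on the expected number of bunching customers in each cell. The procedure is not told the proportion, width or shape of the bunching.

We establish three results. Theorem 1 gives an explicit contraction rate for every proportion and every bunching distribution. In the setting of KS this rate is $n^{-1/2}$, now uniformly over all bunching distributions. Theorem 2 shows that the rate is minimax up to an iterated logarithm, and that this factor is the exact price of adaptation. Theorem 3 is a Bernstein–von Mises theorem, which justifies credible intervals.

## 2 Related Work

Much of the recent theory of bunching concerns the counterfactual density. Song (2024) studies inference when it is analytic. Huang (2026) obtains minimax rates for an elasticity when the kink shrinks, the counterfactual density is Hölder and bunching forms an exact atom. Bosch, Dekker, and Strohmaier (2020) propose a data-driven choice of the bunching window. We keep the parametric non-bunching model and the estimand of KS, and leave the bunching distribution free.

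The closest rate results concern mixtures with one known component. Gadat et al. (2016) and Do et al. (2023) allow the proportion $\pi$ to vanish, with a parametric second component. For distinguishable components and a compact parameter set, Do et al. obtain the rate $1/(\pi\sqrt n)$ up to a factor $\log n$, without a support restriction. Patra and Sen (2016) allow a nonparametric second component. Chakravarti et al. (2024) study the same semiparametric model as ours in particle physics and estimate $\pi$ efficiently; our efficiency calculation parallels theirs. To our knowledge, optimal rates for the mean of an arbitrary component of vanishing weight and unknown concentration have not been obtained before, by Bayesian or other methods.

Two-step posteriors are instances of cut posteriors. Their asymptotics are studied by Pompe, Kasprzak, and Jacob (2021) for regular parametric models and by Moss and Rousseau (2022) for semiparametric hidden Markov models. Our construction borrows heavy-tailed empirical Bayes spike-and-slab priors (Johnstone and Silverman 2004), the Bayesian bootstrap (Rubin 1981), projection of posterior draws (Lin and Dunson 2014) and excess-mass statistics (Müller and Sawitzki 1991). That adaptation can have a price goes back to Lepski (1990). Spokoiny and Willrich (2015) give iterated-logarithm upper bounds for linear functionals under probabilistic loss. Our lower bound for adaptation averages over scales as in Spokoiny (1996).

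## 3 Nonparametric Bayesian Modeling of Threshold Manipulation

### 3.1 Mixture Model and Causal Effect

Choose the origin and unit of spending so that the threshold is $0$ and its neighborhood is $N=[-a_-,a_+]$, with $0<a_\pm\le1$. We observe an i.i.d. sample $\mathcal D=(Y_1,\dots,Y_n)$ from
$$
P=(1-\pi)G_\theta+\pi F. \tag{1}
$$
The non-bunching distribution $G_\theta$ has density $g(\cdot\mid\theta)$, with $\theta\in\Theta\subset\mathbb R^p$. The bunching distribution $F$ is any probability measure on $N$. Following KS, the causal effect is
$$
\Delta=\mu-m(\theta),\qquad \mu=\int y\,dF(y),\qquad m(\theta)=\frac{\int_N y\,g(y\mid\theta)\,dy}{G_\theta(N)} . \tag{2}
$$
True values carry the subscript $0$. We fix $\theta_0$ and $\bar\pi<1$, and let $\pi_0\in(0,\bar\pi]$ and $F_0$ depend on $n$.

KS hold the number of observations in $N$ fixed in their theorem. We keep it random, as it is under i.i.d. sampling, and use the relation $P(N^c)=(1-\pi)G_\theta(N^c)$. This relation identifies $\pi$ when $F$ is unrestricted.

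### 3.2 Two-Step Bayesian Inference

**First step.** As in KS, draw $\theta$ from the posterior based on the $n_0$ observations outside $N$ and the truncated density $\tilde g(y\mid\theta)=g(y\mid\theta)1_{N^c}(y)/G_\theta(N^c)$. Independently draw $T\sim\mathrm{Gamma}(n_0,1)$. The implied intensity of non-bunching customers is
$$
\Lambda(dy)=T\,g(y\mid\theta)\,dy/G_\theta(N^c).
$$

**Second step.** Let $J=\lceil\frac12\log_2n\rceil$. Partition $N$ into the central cell $[-a_-2^{-J},a_+2^{-J}]$ and the cells
$$
(a_+2^{-j-1},a_+2^{-j}],\qquad[-a_-2^{-j},-a_-2^{-j-1}),\qquad 0\le j<J .
$$
For a cell $A_c$, put
$$
h_c=\sup_{y\in A_c}|y|,\qquad s_c=\sqrt{nh_c},\qquad X_c=\#\{i:Y_i\in A_c\},\qquad b_c=\Lambda(A_c).
$$
Let $u_c\ge0$ be the expected number of bunching customers in $A_c$. We use the working likelihood $X_c\sim\mathrm{Poisson}(b_c+u_c)$ and draw the $u_c$ independently from
$$
\Pi(du_c\mid\mathcal D,\Lambda)\propto(b_c+u_c)^{X_c}e^{-u_c}\{\delta_0(du_c)+\omega_c\gamma_c(u_c)\,du_c\},\qquad \gamma_c(u)=\frac{s_c}{(s_c+u)^2}. \tag{3}
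$$
The prior odds $\omega_c$ are set by empirical Bayes:
$$
\omega_c=\{\log(e+h_c^{3/2}/\hat\pi)\}^{-5},\qquad
\hat\pi=n^{-3/4}+\frac1n\sum_c(X_c-b_c-n^{3/4}h_c)_+ . \tag{4}
$$
Noise in $A_c$ moves $\mu$ by about $n^{-1/2}h_c^{3/2}/\pi_0$. The odds (4) therefore penalize a cell appreciably only when including it by mistake would cost more than $n^{-1/2}$.

Within each cell, independently, let $q_c$ be the average of the observations in $A_c$ with $\mathrm{Dirichlet}(1,\dots,1)$ weights. Set $q_c=0$ for an empty cell. The implied total spending of the bunching customers in the cell is
$$
\tilde z_c=(b_c+u_c)q_c-\int_{A_c}y\,d\Lambda .
$$
Let $z_c$ be the point nearest to $\tilde z_c$ in the feasible interval $\{u_cy:y\in\bar A_c\}$. The posterior draw of the effect is
$$
\Delta=\mu-m(\theta),\qquad \mu=\frac{\sum_cz_c}{\sum_cu_c}, \tag{5}
$$
with $0/0=0$. If the construction is otherwise undefined, for instance when $n_0=0$, set $\Delta=0$. We write $\Pi(\cdot\mid\mathcal D)$ for the law of this draw. Like the posterior of KS, it is modular and does not come from one joint prior. Its second step needs only univariate and Dirichlet sampling.

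### 3.3 Theoretical Analysis

We measure the concentration of $F$ around the threshold by $B_F(h)=\int_{|y|>h}|y|\,dF(y)$. Let $\ell(x)=\{\log\log(e^e+x)\}^{1/2}$ and $\psi(x)=x\ell(x)$. Define
$$
r_n=\frac1{\sqrt n}+\inf_{h\ge0}\left\{\frac{h^{3/2}}{\pi_0\sqrt n}+B_{F_0}(h)\right\},\qquad
\varepsilon_n=\frac1{\sqrt n}+\inf_{h\ge0}\left\{\frac{\psi(h^{3/2}/\pi_0)}{\sqrt n}+B_{F_0}(h)\right\}.
$$
Both depend on $(\pi_0,F_0)$. Inserting near-minimizers of the first infimum into the second gives
$$
r_n\le\varepsilon_n\le r_n\,\ell(\sqrt n\,r_n). \tag{6}
$$

**Theorem 1.** *Under conditions (C1)–(C3) of Appendix A.1, for every sequence $M_n\to\infty$,*
$$
\sup_{0<\pi_0\le\bar\pi}\ \sup_{F_0}\ \mathbb E\,\Pi\bigl(|\Delta-\Delta_0|>M_n\varepsilon_n\mid\mathcal D\bigr)\to0,
$$
*where $F_0$ ranges over all probability measures on $N$.*

Appendix A.3 contains the proof. The conditions involve only the non-bunching family and its prior. The theorem also holds if the draw of $\theta$ is replaced by a root-$n$ consistent estimate from the observations outside $N$.

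For fixed $\pi_0$, the choice $h=1$ gives $\varepsilon_n=O(n^{-1/2})$. This is the conclusion of KS with no assumption on the bunching distribution. They state it for a large constant $M$. We read it in the usual sense $M_n\to\infty$, because a regular posterior keeps positive mass outside any fixed multiple of $n^{-1/2}$.

The table lists further cases, each obtained by optimizing over $h$.

| Assumption | Upper bound on the order of $r_n$ |
|---|---|
| $\pi_0$ bounded away from zero | $n^{-1/2}$ |
| none | $\min\{1,\ 1/(\pi_0\sqrt n)\}$ |
| $F_0$ supported in $[-w,w]$ | $n^{-1/2}+\min\{w,\ w^{3/2}/(\pi_0\sqrt n)\}$ |
| $\int\lvert y\rvert^k\,dF_0\le w^k$, with $k>1$ | $n^{-1/2}+w\{w/(n\pi_0^2)\}^{(k-1)/(2k+1)}$ |

By (6), there is no logarithmic loss when $r_n=O(n^{-1/2})$. This holds exactly when, for some constant $C$,
$$
B_{F_0}(C\pi_0^{2/3})\le Cn^{-1/2}. \tag{7}
$$
For example, let $\pi_0=n^{-3/5}$ and let $F_0$ be supported within $n^{-2/5}$ of the threshold. The familiar bound $1/(\pi_0\sqrt n)$ diverges, yet the posterior contracts at the rate $n^{-1/2}$.

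## 4 Optimality and Uncertainty Quantification

We first ask whether any method can improve on Theorem 1. Estimators may be randomized, so the lower bounds apply to posterior draws too. Let $\mathcal C_n(\pi_0,F_0)$ consist of the models (1) with $\pi=\pi_0$, $\|\theta-\theta_0\|\le n^{-1/2}$ and $B_F\le B_{F_0}$. In these models the bunching is at least as concentrated as $F_0$.

**Theorem 2.** *Assume (C1) and (C2).*

*(a) Suppose that $\nabla m(\theta_0)\ne0$. There are $c_0,C>0$ such that, for all large $n$, all $\pi_0\in(0,\bar\pi]$ and all $F_0$,*
$$
\inf_{\hat\Delta}\sup_{\mathcal C_n(\pi_0,F_0)}\mathbb P(|\hat\Delta-\Delta|\ge c_0r_n)\ge\frac14,
\qquad
\inf_{\hat\Delta}\sup_{\mathcal C_n(\pi_0,F_0)}\mathbb E(\hat\Delta-\Delta)^2\le Cr_n^2 .
$$

*(b) Let $\phi:[1,\infty)\to[1,\infty)$ be nondecreasing with $\liminf_{x\to\infty}\phi(x)/\ell(x)=0$. Even when $\theta_0$ is known, for every $M>0$,*
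$$
\liminf_{n\to\infty}\ \inf_{\hat\Delta}\ \sup_{0<\pi_0\le\bar\pi}\ \sup_{F_0}\ \mathbb P\bigl\{|\hat\Delta-\Delta_0|>Mr_n\,\phi(\sqrt n\,r_n)\bigr\}\ge\frac14 .
$$

Appendix A.4 contains the proof. By part (a), $r_n$ is the minimax rate, so (7) is necessary and sufficient for root-$n$ estimation over these classes. By part (b), the function $\ell$ in (6) cannot be replaced by one of smaller order.

We next turn to credible intervals. Let $\eta$ and $I_0$ be the score and the information of $\tilde g$ at $\theta_0$, with $\eta=0$ on $N$. Put $\rho_0=P_0(N^c)$ and
$$
\alpha(\theta)=\frac{\int_N(y-\mu_0)g(y\mid\theta)\,dy}{G_\theta(N^c)},\qquad
\xi(y)=(y-\mu_0)1_N(y)-\alpha(\theta_0)1_{N^c}(y),
$$
$$
\beta=\frac{\rho_0}{\pi_0}\nabla\alpha(\theta_0)+\nabla m(\theta_0),\qquad
\chi=\frac{\xi}{\pi_0}-\frac{\beta^\top I_0^{-1}\eta}{\rho_0}.
$$
Write $P_0f=\int f\,dP_0$. The functions $\xi$ and $\eta$ have mean zero and are orthogonal under $P_0$, so
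$$
V=P_0\chi^2=P_0\xi^2/\pi_0^2+\beta^\top I_0^{-1}\beta/\rho_0>0 .
$$

**Theorem 3.** *Assume (C1)–(C3). Fix $\pi_0\in(0,1)$ and a distribution $F_0$ whose support is $N$; atoms are allowed. Let $\hat\Delta_n=\Delta_0+n^{-1}\sum_i\chi(Y_i)$. Then, in probability,*
$$
\sup_{t\in\mathbb R}\Bigl|\Pi\bigl\{\sqrt n(\Delta-\hat\Delta_n)\le t\mid\mathcal D\bigr\}-\Phi(t/\sqrt V)\Bigr|\to0 .
$$
*If $F_0$ dominates a positive multiple of Lebesgue measure on $N$, then $\chi$ is the efficient influence function for $\Delta$ in model (1).*

Appendix A.5 contains the proof. Since $\sqrt n(\hat\Delta_n-\Delta_0)$ is asymptotically normal with variance $V$, equal-tailed credible intervals have asymptotically exact coverage. Both conditions on $F_0$ hold for the skew-normal distributions of KS restricted to $N$.

## 5 Concluding Remarks

Root-$n$ contraction for the effect of a manipulated threshold needs neither a model for the bunching customers nor a fixed proportion of them. It is governed by condition (7), which weighs their concentration against their rarity. Outside that region, a single posterior attains the best possible adaptive rate.

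As in KS, we require a correct parametric non-bunching family and a known neighborhood containing all bunching, and we take the causal interpretation of (2) as given. Theorem 3 concerns a fixed truth and does not assert uniform coverage as $\pi_0\to0$. Finite-sample performance and pooling across subgroups remain to be studied.

## References

- Bosch, N.; Dekker, V.; and Strohmaier, K. 2020. A data-driven procedure to determine the bunching window: an application to the Netherlands. *International Tax and Public Finance* 27.
- Chakravarti, P.; Kania, L.; Behnke, O.; Kuusela, M.; and Wasserman, L. 2024. Robust semi-parametric signal detection in particle physics with classifiers decorrelated via optimal transport. arXiv:2409.06399.
- Do, D.; Nguyen, H.; Nguyen, K.; and Ho, N. 2023. Minimax optimal rate for parameter estimation in multivariate deviated models. arXiv:2301.11808.
- Gadat, S.; Kahn, J.; Marteau, C.; and Maugis-Rabusseau, C. 2016. Parameter recovery in two-component contamination mixtures: the $\mathbb L^2$ strategy. arXiv:1604.00306.
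- Huang, K. 2026. Weak identification in bunching designs: rare events and counterfactual uncertainty. arXiv:2610.40719.
- Johnstone, I. M.; and Silverman, B. W. 2004. Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Annals of Statistics* 32.
- Kubota, K.; and Sugasawa, S. 2025. Causal inference under threshold manipulation: Bayesian mixture modeling and heterogeneous treatment effects. arXiv:2509.19814.
- Lepski, O. V. 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.
- Lin, L.; and Dunson, D. B. 2014. Bayesian monotone regression using Gaussian process projection. *Biometrika* 101.
- Moss, D.; and Rousseau, J. 2022. Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models. arXiv:2203.06081.
- Müller, D. W.; and Sawitzki, G. 1991. Excess mass estimates and tests for multimodality. *Journal of the American Statistical Association* 86.
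- Patra, R. K.; and Sen, B. 2016. Estimation of a two-component mixture model with applications to multiple testing. *Journal of the Royal Statistical Society B* 78.
- Pompe, E.; Kasprzak, M. J.; and Jacob, P. E. 2021. Asymptotics of cut distributions and robust modular inference using Posterior Bootstrap. arXiv:2110.11149.
- Rubin, D. B. 1981. The Bayesian bootstrap. *Annals of Statistics* 9.
- Song, M. 2024. Identification and inference in general bunching designs. arXiv preprint.
- Spokoiny, V. 1996. Adaptive hypothesis testing using wavelets. *Annals of Statistics* 24.
- Spokoiny, V.; and Willrich, N. 2015. Bootstrap tuning in ordered model selection. arXiv:1507.05034.
- van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

## Appendix A: Technical Details

### A.1 Regularity conditions

- **(C1)** The point $\theta_0$ is interior to $\Theta$, $G_{\theta_0}(N)<1$, and $g(\cdot\mid\theta_0)>0$ on $N$. Both $g$ and $\nabla_\theta g$ are jointly continuous for $y\in N$ and $\theta$ near $\theta_0$.
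- **(C2)** The family $\tilde g(\cdot\mid\theta)$ is differentiable in quadratic mean at $\theta_0$, with nonsingular information $I_0$. For each $t>0$, it admits uniformly consistent tests of $\theta_0$ against $\{\|\theta-\theta_0\|\ge t\}$.
- **(C3)** The prior for $\theta$ has a density that is continuous and positive at $\theta_0$.

Under (C2) and (C3), the parametric Bernstein–von Mises theorem applies (van der Vaart 1998, Theorem 10.1). It states that, for $k$ i.i.d. observations from $\tilde g(\cdot\mid\theta_0)$, the total variation distance between the posterior law of $\sqrt k(\theta-\theta_0)$ and
$$
\mathcal N\Bigl(k^{-1/2}I_0^{-1}\sum_i\eta(Y_i),\ I_0^{-1}\Bigr) \tag{8}
$$
tends to zero in probability.

From now on, $\mathbb P$ and $\mathbb E$ refer jointly to the data and the posterior draw. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n$, $\pi_0$ or $F_0$. The same is true of the meaning of "large $n$". The only exception is Appendix A.5, where the truth is fixed.

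### A.2 Auxiliary lemmas

The first lemma concerns one cell, whose index we omit.

**Lemma 1.** *Let $u$ have the law (3), with $b,s\ge1$, $C_0^{-1}\le b/s^2\le C_0$, $0<\omega\le1$ and $\lambda:=\{\log(e/\omega)\}^{1/2}\le s$. Put $d=(X-b)_+$ and $\sigma^2=b+d$. With $C$ depending only on $C_0$:*

1. *$\Pi(u>0)\le\omega\exp\{d^2/(2b)\}$.*
2. *$-Cs\lambda\le E_\Pi u-d\le Cs$.*
3. *$E_\Pi(u-d)^2\le C\sigma^2\lambda^2$.*
4. *If $d/\sigma\to\infty$ and $\omega$ is bounded away from zero, the total variation distance between the law of $b+u$ and $\mathrm{Gamma}(X,1)$ tends to zero.*

*Proof.* The likelihood ratio $L(u)=(1+u/b)^Xe^{-u}$ is maximized over $u\ge0$ at $d$. Since $(1+t)\log(1+t)-t\le t^2/2$ for $t\ge0$, we have $\log L(d)\le d^2/(2b)$. This proves part 1.

Write $u=d+\sigma z$ and $\zeta=d/\sigma$, so that $L(u)/L(d)=(1+z/\sigma)^Xe^{-\sigma z}$. Either $X=\sigma^2$, or $X<\sigma^2$ and $z\ge0$. The inequality $\log(1+t)-t\le-t^2/(2+2|t|)$ and $\sigma\ge1$ then give
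$$
L(u)/L(d)\le\exp\{-z^2/(2+2|z|)\}. \tag{9}
$$
If $d=0$, then $\sigma\asymp s$ and $E_\Pi u^k\le s^{-1}\int u^kL(u)\,du\lesssim s^k$ for $k=1,2$. This proves parts 2 and 3 in that case.

Now let $d>0$, so that $X=\sigma^2$. The ratio $L(u)/L(d)$ is at least $e^{-z^2/2}$ for $z\ge0$ and at most $e^{-z^2/2}$ for $z\le0$. From $d^2=\zeta^2(b+d)$ we obtain
$$
d\le\zeta\sqrt b+\zeta^2,\qquad 1+d/s\lesssim(1+\zeta)^2. \tag{10}
$$
Consider the ratio $\gamma(u)/\gamma(d)=\{(s+d)/(s+u)\}^2$. It is at most $4$ if $u\ge d/2$. Otherwise $|z|\ge\zeta/2$, and it is $\lesssim(1+|z|)^4$ by (10). For $0\le z\le1$ it is bounded below, because $\sigma\lesssim s+d$.

It follows that $\int L\gamma\gtrsim\sigma L(d)\gamma(d)$. Given $u>0$, the density of $z$ is therefore at most
$$
C(1+|z|)^4\exp\{-z^2/(2+2|z|)\}. \tag{11}
$$
Moreover, $1/L(d)\le e^{-\zeta^2/2}$ and $\sigma\gamma(d)\gtrsim(1+\zeta)^{-4}$. Hence
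$$
\Pi(u=0)\le\frac1{\omega\int L\gamma}\lesssim e^{\lambda^2-\zeta^2/4}. \tag{12}
$$
Treating $\zeta^2\le8\lambda^2$ and $\zeta^2>8\lambda^2$ separately gives $\zeta^k\,\Pi(u=0)\lesssim\lambda^k$ for $k=1,2$. Together with (11), this proves part 3. Together with (10) and $\lambda\le s$, it gives $d\,\Pi(u=0)\lesssim s\lambda$.

Let $f$ be the density of $u$ given $u>0$. Then
$$
\{(b+u)f(u)\}'=f(u)\Bigl\{1+d-u-2\,\frac{b+u}{s+u}\Bigr\}.
$$
Integrating over $(0,\infty)$ yields
$$
E_\Pi(u\mid u>0)-d=1+bf(0)-2E_\Pi\Bigl(\frac{b+u}{s+u}\Bigm|u>0\Bigr).
$$
The right side is $O(s)$, because $f(0)\lesssim1/\sigma$ by (11) and $(b+u)/(s+u)\lesssim s$. Part 2 follows from
$$
E_\Pi u-d=\Pi(u>0)\{E_\Pi(u\mid u>0)-d\}-d\,\Pi(u=0).
$$

For part 4, we have $\sigma\ge\zeta\to\infty$, and $\Pi(u=0)\to0$ by (12). For fixed $z$, $L(u)/L(d)\to e^{-z^2/2}$ and $\gamma(u)/\gamma(d)\to1$. Their product is dominated by a function of the form (11). Thus $z=(b+u-X)/\sqrt X$ converges in total variation to $\mathcal N(0,1)$. The standardized $\mathrm{Gamma}(X,1)$ law has the same limit. ∎

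We now fix notation for the remaining proofs. Let $\Lambda_0=n(1-\pi_0)G_{\theta_0}$ and $U_0=n\pi_0$, and put
$$
b_c^0=\Lambda_0(A_c),\quad u_c^0=U_0F_0(A_c),\quad z_c^0=U_0\int_{A_c}y\,dF_0,\quad e_c=X_c-b_c,\quad d_c=(e_c)_+ .
$$
Split $X_c=X_c'+X_c''$ into non-bunching and bunching customers. These counts are binomial with means $b_c^0$ and $u_c^0$. By (C1) and the dyadic construction, for each fixed $a>0$,
$$
b_c^0\asymp s_c^2\gtrsim\sqrt n,\qquad\sum_{h_c\le t}h_c^a\lesssim t^a,\qquad\sum_ch_c^{-1}\lesssim\sqrt n .
$$

The count $n_0$ is binomial with success probability $\rho_0$, which is bounded below. Given $n_0$, the observations outside $N$ are i.i.d. from $\tilde g(\cdot\mid\theta_0)$, whatever $\pi_0$ and $F_0$ are. By (8) and Chebyshev's inequality, $\theta-\theta_0$ and $T/(n\rho_0)-1$ are therefore $O_{\mathbb P}(n^{-1/2})$ uniformly in $(\pi_0,F_0)$.

Fix $\nu>0$; constants may now depend on $\nu$. By (C1), for a suitable $C$ and large $n$, the event
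$$
E_1=\Bigl\{|m(\theta)-m(\theta_0)|+\sup_N|d\Lambda/d\Lambda_0-1|\le Cn^{-1/2}\Bigr\}
$$
has probability at least $1-\nu$. On $E_1$,
$$
|\Lambda-\Lambda_0|(A_c)\lesssim\sqrt n\,h_c\le s_c . \tag{13}
$$
Since $\hat\pi\ge n^{-3/4}$, we always have $\log(e/\omega_c)\lesssim\log\log n$. Thus, for large $n$, Lemma 1 applies to every cell on $E_1$.

**Lemma 2.** *Let $S$ be a deterministic set of cells with $h_c\le t$ for all $c\in S$, and put $v^2=nt+\sum_Su_c^0$. Let $E\subset E_1$ be an event determined by $(\mathcal D,\theta,T)$ on which $\log(e/\omega_c)\le\lambda^2$ for all $c\in S$, where $\lambda\ge1$ is deterministic. Then*
$$
\mathbb E\,1_{E_1}\Bigl|\sum_S(e_c-u_c^0)\Bigr|\lesssim v,\qquad
\mathbb E\,1_E\Bigl|\sum_S(u_c-u_c^0)\Bigr|\lesssim\lambda v,\qquad
\mathbb E\,1_E\sum_S|z_c-z_c^0|\lesssim\lambda tv .
$$

*Proof.* The sum $\sum_SX_c$ is binomial with mean $\sum_S(b_c^0+u_c^0)\lesssim v^2$, and $\sum_Ss_c\lesssim v$. With (13), this gives the first bound.

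Given $(\mathcal D,\theta,T)$, the $u_c$ are independent. On $E$, parts 2 and 3 of Lemma 1 bound the conditional mean of $|\sum_S(u_c-d_c)|$ by a multiple of
$$
\lambda\sum_Ss_c+\lambda\Bigl\{\sum_S(b_c+X_c)\Bigr\}^{1/2}.
$$
The expectation of this quantity on $E$ is $\lesssim\lambda v$. Also $0\le d_c-e_c\le|b_c-X_c'|$, and the last term has expectation $\lesssim s_c$ on $E_1$. The second bound now follows from the first.

We have $z_c^0=u_c^0y_c$ for some $y_c\in\bar A_c$, and projection onto an interval is a contraction. Hence $|z_c-z_c^0|\le|\tilde z_c-z_c^0|+h_c|u_c-u_c^0|$. With $H_c=\sum_{Y_i\in A_c}Y_i$,
$$
\tilde z_c-z_c^0=(u_c-e_c)q_c+(X_cq_c-H_c)+(H_c-\mathbb EH_c)-\int_{A_c}y\,d(\Lambda-\Lambda_0).
$$
Each term has absolute mean $\lesssim\lambda h_cv$ on $E$:

- For the first, use $|q_c|\le h_c$ and the two bounds already proved, applied to the single cell $c$.
- Given $\mathcal D$, the second has mean zero and variance at most $h_c^2X_c$.
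- The third has variance at most $h_c^2\,\mathbb EX_c$.
- The fourth is controlled by (13).

Summing over $S$ and using $\sum_Sh_c\lesssim t$ gives the third bound. ∎

### A.3 Proof of Theorem 1

Write $B=B_{F_0}$ and $h_*=\max(\pi_0^{2/3},n^{-1/2})$. Take any $h\in[h_*,1]$ with $B(h)\le h$, and put $x=h^{3/2}/\pi_0\ge1$. We show that, for large $n$ and with probability at least $1-7\nu$,
$$
|\mu-\mu_0|\lesssim\min\{h,\ n^{-1/2}\psi(x)\}+B(h), \tag{14}
$$
with constants that do not depend on $h$.

This suffices. Since $B(1)=0$, the infimum defining $\varepsilon_n$ may be restricted to $[0,1]$. Given $h'\in[0,1]$, take $h=\max\{h',h_*,B(h')\}$, so that $B(h)\le B(h')\le h$. According to which term attains the maximum, the minimum in (14) is at most $n^{-1/2}\psi(h'^{3/2}/\pi_0)$, $\psi(1)n^{-1/2}$ or $B(h')$. Choosing $h'$ nearly optimal and using $E_1$ gives $|\Delta-\Delta_0|\lesssim\varepsilon_n$ with probability at least $1-7\nu$. The theorem follows because $\nu$ is arbitrary.

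We record three facts. First, $U_0\le nh$. Second, $|\mu_0|\le h+B(h)\le2h$. Third, a cell with $h_c>4h$ is not central, so $|y|>h_c/2>h$ on it. Therefore
$$
\sum_{h_c>4h}h_cu_c^0\le2U_0B(h),\qquad\text{and hence}\qquad\sum_{h_c\le4h}u_c^0\ge U_0/2 . \tag{15}
$$

**Step 1: the empirical Bayes proportion.** We claim that there is a constant $C_1$ such that the event
$$
E_2=E_1\cap\{\hat\pi\le C_1h_*^{3/2}\}\cap\{h^{3/2}/\hat\pi\le C_1x^3\}
$$
has probability at least $1-3\nu$.

On $E_1$ and for large $n$, (13) gives
$$
(e_c-n^{3/4}h_c)_+\le X_c''+(X_c'-b_c^0-n^{3/4}h_c/2)_+\le X_c''+\frac{8(X_c'-b_c^0)^4}{n^{9/4}h_c^3}.
$$
The fourth central moment of $X_c'$ is $\lesssim n^2h_c^2$. Thus
$$
\mathbb E\,1_{E_1}\hat\pi\lesssim n^{-3/4}+\pi_0+n^{-5/4}\sum_ch_c^{-1}\lesssim h_*^{3/2},
$$
and Markov's inequality gives the upper bound on $\hat\pi$.

For the other bound, use (15), the first bound of Lemma 2, and $\sqrt{nh}\le n^{3/4}h$. On $E_1$, outside an event of probability $\nu$,
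$$
n\hat\pi\ge\sum_{h_c\le4h}(e_c-n^{3/4}h_c)\ge U_0/2-C'n^{3/4}h .
$$
If $\pi_0\ge4C'hn^{-1/4}$, then $\hat\pi\ge\pi_0/4$ and $h^{3/2}/\hat\pi\le4x$. Otherwise $h^{1/2}n^{1/4}<4C'x$, and $h^{3/2}/\hat\pi\le h^{3/2}n^{3/4}\le(4C'x)^3$. This proves the claim.

**Step 2: outer cells.** Let $\kappa\ge\max(e^e,C_1^2)$ be a constant to be chosen. Call a cell *outer* if $h_c>\kappa h$, and *inner* otherwise. For an outer cell put $k_c=\log(h_c/h_*)$, so that $\log\kappa\le k_c\le\log n$. On $E_2$,
$$
h_c^{3/2}/\hat\pi\ge(h_c/h_*)^{3/2}/C_1\ge h_c/h_*,\qquad\text{so}\qquad\omega_c\le k_c^{-5}.
$$

Call an outer cell *quiet* if $u_c^0\le\frac15(b_c^0\log k_c)^{1/2}$. By Bernstein's inequality, with probability at least $1-k_c^{-2}$,
$$
X_c\le\mathbb EX_c+2(\mathbb EX_c\log k_c)^{1/2}+\log k_c .
$$
The ratio $(\log k_c)/b_c^0$ tends to zero uniformly. For a quiet cell, the last display and (13) therefore imply, on $E_2$,
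$$
d_c\le\{2.2+o(1)\}(b_c\log k_c)^{1/2}+C\sqrt{b_c}\le(6b_c\log k_c)^{1/2},
$$
once $\kappa$ and $n$ are large. Part 1 of Lemma 1 then bounds the conditional probability of $u_c>0$ by $k_c^{-5}k_c^3$. Hence $\mathbb P(E_2,\ u_c>0)\le2k_c^{-2}$ for every quiet cell.

The $k_c$ lie in two arithmetic progressions with step $\log2$, so $\sum k_c^{-2}\lesssim1/\log\kappa$. Fix $\kappa$ so large that on $E_2$, outside an event of probability $\nu$,
$$
u_c=0\quad\text{for every quiet cell}. \tag{16}
$$

An outer cell that is not quiet has $u_c^0\gtrsim s_c$. By part 2 of Lemma 1 and $d_c\le X_c''+|X_c'-b_c|$,
$$
\mathbb E\,1_{E_1}u_c\le u_c^0+Cs_c\lesssim u_c^0 .
$$
Combine this with (15), (16) and Markov's inequality. Outside a further event of probability $\nu$,
$$
\sum_{\rm outer}h_c(u_c+u_c^0)\lesssim U_0B(h). \tag{17}
$$

**Step 3: inner cells.** On $E_2$, an inner cell has $h_c^{3/2}/\hat\pi\le\kappa^{3/2}C_1x^3$, so $\log(e/\omega_c)\lesssim\ell(x)^2$. Apply Lemma 2 with $t=\kappa h$ and $v\lesssim\sqrt{nh}$. Outside a further event of probability $2\nu$,
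$$
\Bigl|\sum_{\rm inner}(u_c-u_c^0)\Bigr|\le C_2\ell(x)\sqrt{nh},\qquad
\sum_{\rm inner}|z_c-z_c^0|\le C_2\ell(x)h\sqrt{nh}. \tag{18}
$$
Thus $E_2$ and (16)–(18) hold together with probability at least $1-7\nu$. We work on this event, and note that
$$
n^{-1/2}\psi(x)=h\,\ell(x)\sqrt{nh}/U_0 . \tag{19}
$$

**Step 4: the case $U_0\ge4C_2\ell(x)\sqrt{nh}$.** By (15) and (18), $U:=\sum_cu_c\ge U_0/4$. Since $\sum_cz_c^0=\mu_0U_0$,
$$
U(\mu-\mu_0)=\sum_c(z_c-z_c^0)-\mu_0\sum_c(u_c-u_c^0).
$$
By (18), the inner cells contribute $\lesssim\ell(x)h\sqrt{nh}$. For an outer cell, $|z_c|\le h_cu_c$, $|z_c^0|\le h_cu_c^0$ and $|\mu_0|\le h_c$. By (17), the outer cells therefore contribute $\lesssim U_0B(h)$. Hence $|\mu-\mu_0|\lesssim n^{-1/2}\psi(x)+B(h)$. In the present case (19) is $\lesssim h$, so (14) holds.

**Step 5: the case $U_0<4C_2\ell(x)\sqrt{nh}$.** Now $h\lesssim n^{-1/2}\psi(x)$ by (19), so it is enough to show that $|\mu|\lesssim h$.

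Consider an outer cell. If $\pi_0\ge n^{-3/4}$, then $x=(h/h_*)^{3/2}\le e^{3k_c/2}$, so $\ell(x)^2\lesssim\log k_c$. If $\pi_0<n^{-3/4}$, then $U_0<n^{1/4}\le\sqrt{nh}$. In both cases,
$$
u_c^0\le U_0\lesssim(nh\log k_c)^{1/2}\lesssim(h/h_c)^{1/2}(b_c^0\log k_c)^{1/2}.
$$
There is thus a constant $\kappa'\ge\kappa$ such that every cell with $h_c>\kappa'h$ is quiet. By (16) and $|z_c|\le h_cu_c$, we get $|\mu|\le\kappa'h$. This proves (14). ∎

### A.4 Proof of Theorem 2

**Part (a).** Suppose that two models have sample laws within total variation distance $1/2$, and effects that differ by $2t$. Then every estimator has error at least $t$ with probability at least $1/4$ under one of them. We construct one such pair for each of the two terms of $r_n$.

By (C1) and (C2), the squared Hellinger distance between $G_\theta$ and $G_{\theta_0}$ is $\lesssim\|\theta-\theta_0\|^2$ near $\theta_0$. Mixing both with $F_0$ does not increase this distance. Move $\theta_0$ by a small multiple of $n^{-1/2}$ in the direction $\nabla m(\theta_0)$. This gives a pair with separation $\gtrsim n^{-1/2}$.

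Next let $r=r_n-n^{-1/2}$, and assume $r>0$. Put $B=B_{F_0}$ and $w(h)=\min\{h,h^{3/2}/(\pi_0\sqrt n)\}$. Since $r\le B(0)\le h+B(h)$, we have $r\le w(h)+B(h)$ for all $h$. In particular $r\le w(1)$. Choose $h\in(0,1]$ with $w(h)=r/2$. Then $B(h)\ge r/2$.

Let $a=\min(a_-,a_+)$ and $q=c_1w(h)/h$, where $c_1\in(0,1)$ is a small constant. Define
$$
F_\pm=(1-q)\delta_0+q\,\mathrm{Unif}(\pm[0,ah]).
$$
For $t\le h$ we have $B_{F_\pm}(t)\le qh\le r/2\le B(t)$, and for $t>h$ we have $B_{F_\pm}(t)=0$. Both models, with $\theta=\theta_0$, therefore belong to $\mathcal C_n(\pi_0,F_0)$. Their effects differ by $qah=c_1ar/2$.

As $(1-\pi_0)g(\cdot\mid\theta_0)$ is bounded below on $N$, their one-observation chi-square divergence is $\lesssim\pi_0^2q^2/h\le c_1^2/n$. For small $c_1$, the sample laws are within total variation distance $1/2$. This proves the lower bound.

For the upper bound, choose $h\le1$ with $n^{-1/2}x+B(h)\le r_n$, where $x=h^{3/2}/\pi_0$. Put $f(y)=y\,1\{y\in N,\ |y|\le h\}$ and
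$$
\hat\Delta=\frac1{\pi_0}\Bigl\{\frac1n\sum_if(Y_i)-(1-\pi_0)\int f\,dG_{\theta_0}\Bigr\}-m(\theta_0).
$$
Over $\mathcal C_n(\pi_0,F_0)$, the bias is $\lesssim B(h)+h^2/(\pi_0\sqrt n)+n^{-1/2}\lesssim r_n$. The variance is $\lesssim h^2(h+\pi_0)/(n\pi_0^2)\le(x^2+x)/n\lesssim r_n^2$.

**Part (b).** Take a small $\pi\le\bar\pi/2$, not depending on $n$. Let $k=\lfloor\frac13\log_2(1/\pi)\rfloor$. For $1\le j\le k$, put $h_j=a_+2^{-j}$ and $x_j=h_j^{3/2}/\pi$. For small $\pi$ we have $1\le x_j\le1/\pi$. With $\tau>0$ to be chosen, define
$$
Q_0=(1-\pi)G_{\theta_0}+\pi\delta_0,\qquad
Q_j=(1-t_j)Q_0+t_j\,\mathrm{Unif}(h_j/2,h_j],\qquad t_j=\tau\sqrt{h_j/n}.
$$
For large $n$, $Q_j$ has the form (1), with proportion in $[\pi,2\pi]$ and bunching distribution supported in $[0,h_j]$. Its effect exceeds that of $Q_0$ by at least $\frac38\tau x_jn^{-1/2}$. Under both $Q_0$ and $Q_j$ we have $\sqrt n\,r_n\le2x_j$. The tolerance $Mr_n\phi(\sqrt n\,r_n)$ is therefore at most $2Mx_j\phi(2/\pi)n^{-1/2}$ under each.

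Let $L_j=dQ_j/dQ_0$. The uniform components have disjoint supports, so $Q_0(L_iL_j)=1-t_it_j\in[0,1]$ for $i\ne j$. Also $Q_0L_j^2\le1+C_3\tau^2/n$, with $C_3$ free of $\pi$. Choose $\tau^2=(\log k)/(2C_3)$. The chi-square divergence of $k^{-1}\sum_jQ_j^n$ from $Q_0^n$ is then at most $k^{-1}e^{C_3\tau^2}=k^{-1/2}$. Their total variation distance is thus at most $1/2$.

As $\pi\to0$, we have $\tau\asymp\ell(2/\pi)$. By the assumption on $\phi$, we can choose $\pi$ so that $\tau>11M\phi(2/\pi)$. Let $\mathcal A_j$ be the event that $\hat\Delta$ lies within the tolerance of the effect under $Q_j$. The separation exceeds the sum of the two tolerances, so $\mathcal A_j\subset\mathcal A_0^c$ for $j\ge1$. Hence
$$
Q_0^n(\mathcal A_0)+\frac1k\sum_{j=1}^kQ_j^n(\mathcal A_j)\le\frac32 .
$$
Some $j\in\{0,\dots,k\}$ therefore has $Q_j^n(\mathcal A_j^c)\ge1/4$. ∎

### A.5 Proof of Theorem 3

**Coupling.** Let $W_1,\dots,W_n$ be i.i.d. standard exponential variables, independent of $(\mathcal D,\theta)$. We may take
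$$
T=\sum_{Y_i\notin N}W_i,\qquad\Gamma_c=\sum_{Y_i\in A_c}W_i,\qquad q_c=\Gamma_c^{-1}\sum_{Y_i\in A_c}W_iY_i .
$$
Given the data, these variables are mutually independent and $\Gamma_c\sim\mathrm{Gamma}(X_c,1)$. Given $(\mathcal D,\theta,T)$, couple each $b_c+u_c$ maximally with $\Gamma_c$, independently across cells and of the $q_c$. Define
$$
u_c^*=\Gamma_c-b_c,\qquad z_c^*=\Gamma_cq_c-\int_{A_c}y\,d\Lambda,\qquad
R_c=(z_c-\mu_0u_c)-(z_c^*-\mu_0u_c^*).
$$

By the first bound of Lemma 2, $n\hat\pi\ge\sum_c(e_c-n^{3/4}h_c)=n\pi_0+o_{\mathbb P}(n)$. The event $E=E_1\cap\{\hat\pi\ge\pi_0/2\}$ thus has probability at least $1-\nu-o(1)$. On $E$, all $\omega_c$ are bounded below, and Lemma 2 holds with a constant $\lambda$. In particular, $\sum_cu_c/n\to\pi_0$ in probability.

**The remainder.** We show that $\sum_cR_c=o_{\mathbb P}(\sqrt n)$ by considering three groups of cells.

First, a fixed non-central cell has $F_0(A_c)>0$, so part 4 of Lemma 1 gives $u_c=u_c^*$ with probability tending to one. On that event $\tilde z_c=z_c^*$. Moreover, $z_c^*/u_c^*$ converges in probability to the mean of $F_0$ conditioned on $A_c$. This mean is interior to $A_c$, because $F_0$ has full support. The projection is then inactive, so $\mathbb P(R_c=0)\to1$.

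Second, if $F_0(\{0\})>0$, part 4 of Lemma 1 also gives $u_c=u_c^*$ for the central cell with probability tending to one. For this cell, $z_c-z_c^0=O_{\mathbb P}(1)$ by Lemma 2 with $t=n^{-1/2}$. The difference $z_c^*-z_c^0$ is a centered i.i.d. sum with variance at most $2nh_c^2\le2$, minus $\int_{A_c}y\,d(\Lambda-\Lambda_0)$. Hence $R_c=O_{\mathbb P}(1)$.

Third, for fixed $t>0$, let $S_t$ be the set of cells with $h_c\le t$, omitting the central cell if $F_0(\{0\})>0$. Let $A$ be their union and put $v_t^2=n\{t+F_0(0<|y|\le t)\}$. By Lemma 2,
$$
\mathbb E\,1_E\Bigl|\sum_{S_t}\{z_c-z_c^0-\mu_0(u_c-u_c^0)\}\Bigr|\lesssim v_t .
$$
The same bound holds with $(z_c^*,u_c^*)$ in place of $(z_c,u_c)$. Indeed, the sum then equals the centered version of $\sum_iW_i(Y_i-\mu_0)1_A(Y_i)$ minus $\int_A(y-\mu_0)\,d(\Lambda-\Lambda_0)$. Thus $\mathbb E\,1_E|\sum_{S_t}R_c|\lesssim v_t$.

For each $t$, only finitely many fixed cells have $h_c>t$. Letting $n\to\infty$, then $t\to0$, and then $\nu\to0$ proves the claim.

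**Normal limit.** By construction,
$$
\sum_c(z_c^*-\mu_0u_c^*)=\sum_iW_i\xi(Y_i)-T\{\alpha(\theta)-\alpha(\theta_0)\}.
$$
Divide by $\sum_cu_c$, use $T/n\to\rho_0$, and expand $\alpha$ and $m$ at $\theta_0$. With $\tilde\theta=\theta_0+(n\rho_0)^{-1}I_0^{-1}\sum_i\eta(Y_i)$, this gives
$$
\sqrt n(\Delta-\hat\Delta_n)=\frac1{\pi_0\sqrt n}\sum_i(W_i-1)\xi(Y_i)-\beta^\top\sqrt n(\theta-\tilde\theta)+o_{\mathbb P}(1).
$$
Given the data, the two leading terms are independent. Since $\xi$ is bounded, the first converges conditionally to $\mathcal N(0,P_0\xi^2/\pi_0^2)$ by Lindeberg's theorem. The second converges conditionally to $\mathcal N(0,\beta^\top I_0^{-1}\beta/\rho_0)$ by (8) and $n_0/n\to\rho_0$. By Markov's inequality, the remainder is also negligible conditionally on the data, in probability. The limit distribution function is continuous, so the convergence is uniform.

**Efficiency.** Take a bounded function $k$ on $N$ and a vector $w\in\mathbb R^p$, and put $\theta_t=\theta_0+tw$. Let $P_t$ equal $(1+tk)P_0$ on $N$ and have density $\{1-P_t(N)\}\tilde g(\cdot\mid\theta_t)$ on $N^c$. Define $\pi_t$ by $1-\pi_t=P_t(N^c)/G_{\theta_t}(N^c)$.

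The measure $P_t-(1-\pi_t)G_{\theta_t}$ vanishes on $N^c$. On $N$, it equals $(1+tk)\pi_0F_0$ plus a signed measure with density $O(t)$. By the assumption on $F_0$, it is nonnegative for small $|t|$. Thus $P_t$ belongs to model (1), and its score at $t=0$ is
$$
S=k1_N+\{w^\top\eta-P_0(k1_N)/\rho_0\}1_{N^c}.
$$
Along this path,
$$
\pi_t(\mu_t-\mu_0)=P_t\xi-P_t(N^c)\{\alpha(\theta_t)-\alpha(\theta_0)\}.
$$
Since $P_0(\eta S)=\rho_0I_0w$, differentiation gives
$$
\frac{d\Delta_t}{dt}\Big|_{t=0}=\frac{P_0(\xi S)}{\pi_0}-\beta^\top w=P_0(\chi S).
$$
These paths vary the law freely on $N$ and vary $\theta$ in every direction, so their scores are dense in the tangent space. Finally, $\chi$ has mean zero, is bounded on $N$ and is affine in $\eta$ on $N^c$, so it is itself such a score. A gradient that lies in the tangent space is the efficient influence function (van der Vaart 1998, Section 25.3). ∎
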